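# Gathering Sufficient Context under Arbitrary Correlations via Splice Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant that is told only part of a user's situation has to ask follow-up questions before it acts. Often a few facts settle the decision, but they differ between users, and correlations among the answers can hide them from entropy scores. We show that correlations are no obstacle to efficient questioning. Suppose every possible context has $R$ features, out of $K$, that determine the outcome distribution. Our agent, Splice Search, asks at most $(2R+1)R^2$ questions and makes $O(R^4(\log K+1/\delta))$ calls to a black-box generative model. With probability $1-\delta$ it recovers the full-information outcome distribution, for any distribution of users. Earlier guarantees for general black-box rules needed independence assumptions or exponentially many calls. We also determine the cost of approximate sufficiency. If some $B$ questions determine the outcome probabilities to within $\eta$, the best error an efficient agent can guarantee is $\min\{1,\eta\sqrt B\}$, up to logarithmic factors. Finally, we obtain $O(\sqrt T)$ regret against full information with a fixed question budget.

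## 1 Introduction

People who consult a language model rarely state everything that bears on their problem. A tax question may turn on five facts among thousands, and the user seldom knows which five. The model must find out by asking, and each question costs the user effort.

Anonymous [2025] formalize this as a contextual bandit with hidden features. They take the smallest sufficient set of features as the ideal, and approach it with Entropy Search, which greedily lowers the entropy of the predicted action. Their regret analysis assumes that the gathered context is sufficient, or that the remaining entropy gap decays over time. They identify correlated features as the main difficulty. This leaves the basic question open: *if a few facts suffice for each user, can an efficient agent match full information with a few questions, however the facts are correlated?*

We show that it can. The agent imagines users who are consistent with the dialogue, splices their features together, and looks for small edits that change the model's prediction. It then asks the real user about the edited features. Our contributions are as follows.

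- **A question budget that depends only on $R$.** It does not depend on the user distribution, the numbers of features or actions, or the failure probability (Theorem 3.2). Entropy Search can need $\Omega(K)$ questions under the same assumption, even with lookahead $R-1$.
- **The price of approximate sufficiency.** Efficient agents lose a factor $\sqrt B$ in accuracy, and up to logarithms this cannot be avoided (Theorems 3.6 and 3.7). The lower bound also shows that assuming sufficiency only for the users who actually occur is not enough.
- **Regret with no assumption on the entropy gap.** Its decay becomes a consequence of the algorithm (Theorem 3.8).

## 2 Background

A user has a hidden context $X\in\mathcal X^K$, and the environment has a parameter $\theta^*\in\Theta$. All sets are finite, $K\ge2$, and the joint law of $(\theta^*,X)$ is arbitrary. Facts volunteered in the user's opening message are absorbed into this law by conditioning. A question names a feature $i$ and reveals $X_i$.

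Exactly one action in $\mathcal A$ is correct, and $Y\in\{0,1\}^{\mathcal A}$ is its indicator vector. Given $\theta$ and $x$, the correct action has distribution $F_\theta(x)$. This is defined for every $x\in\mathcal X^K$. The regret of an action $a$ is
$$\max_b F_{\theta^*}(X)_b-F_{\theta^*}(X)_a .$$
We write $\|\cdot\|$ for the maximum norm over actions. Acting greedily on an estimate with error $\kappa$ has regret at most $2\kappa$. The results on a single dialogue are already of interest when $\Theta$ is one point.

The agent uses its model through two calls:

- **Sample** draws a fresh pair $(\theta,y)$ from the law of $(\theta^*,X)$ given the answers so far.
- **Evaluate** returns $F_\theta(z)$ for a given $\theta$ and a complete hypothetical context $z$.

These correspond to the answer sampling and action sampling in Entropy Search. The difference is that we also evaluate spliced contexts, which may be unlikely under the user distribution.

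We write $x[P\leftarrow y]$ for $x$ with the features in $P$ copied from $y$, and $D(x,y)=\{i:x_i\ne y_i\}$. Appendix 5 collects the notation.

## 3 Splice Search Algorithm

We first define sufficiency, then give the algorithm and its guarantee. Optimality and regret follow. All proofs are in Appendix 6.

**Definition 3.1 (Sufficient and pivotal sets).** A set $C$ is *$\eta$-sufficient* at $x$ if $\|F_\theta(z)-F_\theta(x)\|\le\eta$ for all $\theta$ and all $z$ with $z_C=x_C$. A set is *$\eta$-pivotal* at $x$ if its complement is not $\eta$-sufficient. For an integer $R\geq1$, the model is *$(R,\eta)$-sparse* if every $x\in\mathcal X^K$ has an $\eta$-sufficient set of size at most $R$.

The sufficient sets depend on $x$ and are unknown to the agent. Together they may involve all $K$ features. When the joint law has full support, $0$-sufficiency says exactly that observing $x_C$ leaves no entropy gap given $\theta^*$.

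Every pivotal set meets every sufficient set. Sparsity therefore implies that

$$\text{no context has } R+1 \text{ pairwise disjoint } \eta\text{-pivotal sets.}\tag{$\star$}$$

The algorithm has a threshold $\Delta\ge\eta$ and a batch size $m=\lceil 2R(2R+1)/\delta\rceil$. For a context $x$ and a set $Q$, say that a pair $(\theta,y)$ *violates* $(x,Q)$ if
$$\|F_\theta(y[Q\leftarrow x])-F_\theta(x)\|>\Delta .$$

**Algorithm 1 (Splice Search).** For rounds $j=1,\dots,2R+1$:

1. Use Sample to obtain a context $x^j$, called the *anchor*. Set $Q_j=\emptyset$.
2. Repeat at most $R$ times:
   - Draw $m$ pairs with Sample. If none violates $(x^j,Q_j)$, go to step 3.
   - Otherwise take a violating pair $(\theta,y)$ and add $\mathrm{Shrink}(\theta,x^j,y[Q_j\leftarrow x^j])$ to $Q_j$.
3. Ask the user about every feature in $Q_j$.

Return the anchors. For each $\theta$, they define the estimate $\hat F_\theta$, the coordinatewise median of $F_\theta(x^1),\dots,F_\theta(x^{2R+1})$.

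**Algorithm 2 ($\mathrm{Shrink}(\theta,x,z)$).** Start with $P=D(x,z)$. While $|P|>R$, split $P$ into $R+1$ parts whose sizes differ by at most one, and delete a part whose deletion changes $F_\theta(x[P\leftarrow z])$ by at most $\eta$. Return $P$.

The real user is exchangeable with the imagined ones, so she is unlikely to violate $(x^j,Q_j)$. In each round, then, either the anchor already has her outcome distribution, or $Q_j$ is pivotal for her. The second case can occur only $R$ times.

**Theorem 3.2 (Sufficient Context under Arbitrary Correlations).** *Assume $(\star)$, as holds for every $(R,\eta)$-sparse model. Put $\ell=\lceil2(R+1)\ln K\rceil$ and $\Delta=(\ell+1)\eta$. For every law of $(\theta^*,X)$, Splice Search asks at most $(2R+1)R^2$ questions and makes $O(R^4(\log K+1/\delta))$ model calls. With probability at least $1-\delta$,*
$$\|\hat F_{\theta^*}-F_{\theta^*}(X)\|\le(\ell+2)\eta .$$
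*In particular, recovery is exact when $\eta=0$.*

If only the optimal action is determined by few features, apply the theorem with $F$ equal to the point mass at that action.

An imperfect model of the users costs computation but no extra questions. If the true law is at most $\Lambda$ times the model's law pointwise, the failure probability is at most $\Lambda\delta$. Exact outcome probabilities are not needed either.

**Corollary 3.3 (Sampled Actions Suffice).** *Let the model be $(R,0)$-sparse, and suppose Evaluate only returns a draw from $F_\theta(z)$. The same $(2R+1)R^2$ questions achieve any error $\kappa>0$ with probability $1-2\delta$, using $\mathrm{poly}(R,\log K,1/\kappa,1/\delta)$ calls.*

### 3.1 Optimality of Splice Search

For a deterministic decision rule, Splice Search is within a polynomial of the best budget that any agent can guarantee across user distributions.

**Corollary 3.4 (Universality).** *Let $f:\mathcal X^K\to\mathcal A$. Suppose that for every law of $X$, some policy with unlimited computation finds $f(X)$ with probability at least $2/3$ in $B\geq 1$ questions. Then for every law, Splice Search finds $f(X)$ with probability $1-\delta$ in $O(B^3)$ questions and $O(B^4(\log K+1/\delta))$ calls.*

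A polynomial loss relative to the smallest sufficient set is unavoidable. The following is the standard AND–OR example.

**Lemma 3.5 (Quadratic Lower Bound).** *There is an $(R,0)$-sparse deterministic rule and a user distribution for which error probability at most $1/4$ requires $R^2/8$ questions.*

We next ask how much accuracy is lost when sufficiency is approximate. Call the model *$(B,\eta)$-resolvable* if there is a decision tree of depth at most $B$ such that $\|F_\theta(z)-F_\theta(z')\|\le\eta$ for all $\theta$ whenever $z,z'$ reach the same leaf. An agent that knew this tree would achieve error $\eta$ in $B$ questions.

Theorem 3.2 gives error $O(\eta B\log K)$ without knowing the tree. A different shrinking procedure does better.

**Theorem 3.6 (Approximate Sufficiency, Upper Bound).** *For every $(B,\eta)$-resolvable model and every law of $(\theta^*,X)$, Algorithm 1 with the shrinking procedure of Lemma 6.3 satisfies*
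$$\|\hat F_{\theta^*}-F_{\theta^*}(X)\|\le(\pi\sqrt B+3)\,\eta$$
*with probability at least $1-\delta$. It asks $O(B^{11/2})$ questions and makes $\mathrm{poly}(B,\log K,1/\delta)$ calls.*

**Theorem 3.7 (Approximate Sufficiency, Lower Bound).** *There are constants $c,d_0>0$ with the following property. For all integers $d\ge d_0$ and $B\ge d^8$, and all $\eta\in(0,1)$, there is a user distribution $\mu$ on $K\le(4d)^d$ features and a random two-action model $F$, with $|\Theta|=1$, such that:*

1. *$F$ is always $(B,\eta)$-resolvable.*
2. *Every context in the support of $\mu$ has a $0$-sufficient set of size at most $B$.*
3. *Every agent that asks at most $2^{d-1}$ questions and makes at most $2^{d^2}$ calls has expected regret at least $c\min\{1,\eta\sqrt B/d^4\}$, even if it knows $\mu$.*

Take $d=\lceil\log^2B\rceil$. The question limit then exceeds every polynomial in $B$ and $\log K$, and the call limit exceeds every polynomial in $B$ and $K$. So the factor $\sqrt B$ is optimal up to $O(\log^8B)$, with no complexity assumption.

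For $\eta\ge d^4/\sqrt B$ the regret is constant, although $B$ facts determine the outcome distribution of every real user exactly. Thus Definition 3.1 cannot be weakened to require sufficient sets only at contexts that occur.

### 3.2 Convergence Analysis

Now let $T$ users arrive in turn, with a common unknown $\theta^*$. From user $t$ the agent sees only the answers and the outcome $Y_{t,A_t}$ of its action. Sample draws from the posterior of $(\theta^*,X_t)$ given everything seen so far.

The agent runs Splice Search with $\delta_t=1/(2t^2)$, draws $\theta_t$ with one more call to Sample, and plays a maximizer $A_t$ of $\hat F_{\theta_t}$. Let $h_t$ be the dialogue, and let $\mathbb H_t$ denote entropy, in nats, given the earlier users. The entropy gap is
$$\epsilon_t=\mathbb H_t(Y_t\mid h_t,\theta^*)-\mathbb H_t(Y_t\mid X_t,\theta^*).$$

**Theorem 3.8 (Regret).** *In an $(R,0)$-sparse model, this agent asks each user at most $(2R+1)R^2$ questions and makes $O(R^4(\log K+t^2))$ calls for user $t$. Its entropy gap and its expected cumulative regret against full information satisfy*
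$$\epsilon_t=O\!\left(\frac{\log(2t|\mathcal A|)}{t^2}\right),\qquad \mathrm{Reg}_T\le\sqrt{\tfrac12|\mathcal A|\,T\,\mathbb H(\theta^*)}+1 .$$

This supplies the decay of $\epsilon_t$ that Anonymous [2025] assume.

Their stated bound $\sqrt{2T\mathbb H(\theta^*)}$ has no factor $|\mathcal A|$, but some dependence on $|\mathcal A|$ is necessary. Let $\theta^*$ be a uniformly random action that is always correct. In $T=|\mathcal A|/2$ rounds, any agent misses it with probability at least $1/2$. Its regret is then at least $T/2$, which exceeds $\sqrt{2T\ln|\mathcal A|}$ for large $|\mathcal A|$.

## 4 Conclusion, Limitations, and Future Work

When a few facts settle every case, an efficient agent can match full information with a fixed number of questions, whatever the distribution of users. Greater reliability costs only more simulation. Approximate sufficiency costs a further factor of about $\sqrt B$ in accuracy.

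The exact exponent of $R$ remains open: we prove that it lies between $2$ and $3$. The question count in Theorem 3.6 is not optimized. The guarantees require a sampler that is consistent with one joint law, and a model that remains sparse on spliced contexts. Theorem 3.8 also requires exact posterior sampling and sufficient sets shared by all parameters. We report no experiments, and how closely language models meet these conditions is an empirical question.

## 5 Notation

| Symbol | Meaning |
|---|---|
| $F_\theta(x)$ | Distribution of the correct action at context $x$ |
| $R$, $B$ | Size of sufficient sets; depth of a resolving tree |
| $\eta$, $\Delta$, $\delta$ | Sufficiency tolerance; violation threshold; failure probability |
| $x[P\leftarrow y]$ | $x$ with the features in $P$ copied from $y$ |
| $D(x,y)$ | Features on which $x$ and $y$ differ |
| $x^j$, $Q_j$ | Anchor and question set of round $j$ |

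## 6 Theoretical Results

### 6.1 The main guarantee

**Lemma 6.1 (Reduction to Shrinking).** *Assume $(\star)$ and $\Delta\ge\eta$. Suppose that whenever $\|F_\theta(z)-F_\theta(x)\|>\Delta$, the shrinking procedure returns a subset of $D(x,z)$ of size at most $b$. Suppose this subset is $\eta$-pivotal at $x$ except with probability $\delta/(2R(2R+1))$. Then Algorithm 1 asks at most $(2R+1)Rb$ questions, and with probability at least $1-\delta$,*
$$\|\hat F_{\theta^*}-F_{\theta^*}(X)\|\le\Delta+\eta .$$

*Proof.* There are at most $R(2R+1)$ batches and at most that many calls to Shrink. This gives the question count. It also shows that all calls to Shrink succeed except with probability $\delta/2$.

Condition on everything the agent has seen before a batch. Its calls depend on $(\theta^*,X)$ only through the answers. Hence the true pair and the $m$ sampled pairs are conditionally independent and identically distributed. If each violates with probability $p$, the chance that the true pair violates and no sampled pair does is
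$$p(1-p)^m\le\frac1{m+1}.$$
By a union bound, this happens in some batch with probability at most $\delta/2$. From now on, exclude both kinds of failure.

We claim that the true pair does not violate $(x^j,Q_j)$ at the end of round $j$. If the loop ended on a batch with no violation, we have just excluded this. Otherwise Shrink was called $R$ times. Each input $y[Q_j\leftarrow x^j]$ agreed with $x^j$ on the current $Q_j$, so the $R$ outputs are disjoint pivotal sets at $x^j$. A violation by the true pair would make $D(x^j,X[Q_j\leftarrow x^j])$ another pivotal set, disjoint from them. This contradicts $(\star)$. Therefore
$$\|F_{\theta^*}(X[Q_j\leftarrow x^j])-F_{\theta^*}(x^j)\|\le\Delta\quad\text{for all }j.\tag{1}$$

All contexts sampled in round $j$ agree on the features already asked, so the sets $Q_j$ are pairwise disjoint. By $(\star)$ at $X$, at least $R+1$ of them are not pivotal at $X$. For these rounds,
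$$\|F_{\theta^*}(X[Q_j\leftarrow x^j])-F_{\theta^*}(X)\|\le\eta .$$
With (1), a majority of the vectors $F_{\theta^*}(x^j)$ lie within $\Delta+\eta$ of $F_{\theta^*}(X)$. So does their coordinatewise median. □

**Proof of Theorem 3.2.** Consider Algorithm 2. If every deletion changed the value by more than $\eta$, the $R+1$ parts would be disjoint pivotal sets at $x[P\leftarrow z]$. So a permitted deletion always exists.

While $|P|>R$, each part has size at least $\lfloor|P|/(R+1)\rfloor\ge|P|/(2R+2)$. After $s$ deletions, $|P|\le Ke^{-s/(2R+2)}$. Hence there are at most $\ell$ deletions, and the final set satisfies
$$\|F_\theta(x[P\leftarrow z])-F_\theta(x)\|>\Delta-\ell\eta=\eta .$$
It is therefore pivotal at $x$, and Lemma 6.1 applies with $b=R$.

Each Shrink uses $O(R\ell)=O(R^2\log K)$ calls, and each batch uses $O(m)=O(R^2/\delta)$. There are $O(R^2)$ of each. □

**Proof of Corollary 3.3.** Let $\xi=\kappa/(2\ell+5)$. Replace each value $F_\theta(z)$ by the empirical distribution of $n$ draws, stored on first use. By the Dvoretzky–Kiefer–Wolfowitz inequality, its error exceeds $\xi$ with probability at most $2e^{-n\xi^2/2}$, regardless of $|\mathcal A|$.

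For the analysis, draw all these estimates in advance and replace the inaccurate ones by the true values. The resulting model is independent of $(\theta^*,X)$ and is $(R,2\xi)$-sparse. Theorem 3.2 with $\eta=2\xi$ gives error at most $2\xi(\ell+2)+\xi=\kappa$ relative to $F$.

The actual run differs only if a replaced value is used. With $M$ evaluations, $n=O(\xi^{-2}\log(M/\delta))$ makes this probability at most $\delta$. □

**Proof of Corollary 3.4.** Let $F(x)$ be the point mass at $f(x)$. We follow Nisan [1991]. Suppose $x$ has $k$ disjoint $0$-pivotal sets, and choose for each an edit within it that changes $f$. Let $X$ equal $x$ with probability $1/2$, and a uniformly chosen edit otherwise.

On input $x$, a deterministic policy touches at most $B$ of the sets. Its error is therefore at least $(1-B/k)/2$, and the same holds for randomized policies by averaging. Error at most $1/3$ forces $k\le3B$. Thus $(\star)$ holds with $R=3B$ and $\eta=0$. □

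**Proof of Lemma 3.5.** The context is an $R\times R$ binary table, and $f=1$ exactly when every row contains a one. Either a zero row or a choice of one 1 per row is sufficient.

Place a single one uniformly in each row, independently. Then, with probability $1/2$, erase the one in a uniformly chosen row.

Run a deterministic $N$-question policy on the unerased table, and let $W$ count the ones it finds. A question in a row with fewer than $R/2$ earlier questions finds a new one with probability at most $2/R$. At most $2N/R$ rows receive more than $R/2$ questions. So $\mathbb EW\le4N/R$.

Erasure changes the run with probability $\mathbb EW/R$. The error is thus at least $(1-4N/R^2)/2$, which exceeds $1/4$ when $N<R^2/8$. □

### 6.2 Shrinking with square-root loss

Algorithm 2 may lose $\eta$ at each of many deletions. We instead thin the edit randomly in only $O(\sqrt B)$ stages. After each stage, we restore the probability that the edit still works by fixing a few coordinates. To *fix* a coordinate of a product measure is to replace its marginal by a point mass.

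We use the two-function inequality of O'Donnell et al. [2005]. Let $u$ have a product law, and let $u^{(i)}$ be $u$ with coordinate $i$ redrawn. Let $E$ be decided by a tree that reads coordinate $i$ with probability $w_i$. Then for every real function $g$,
$$\operatorname{Cov}(1_E,g)\le\sum_i w_i\,\mathbb E|g(u)-g(u^{(i)})|.\tag{2}$$

**Lemma 6.2 (Raising the Density).** *Let $\nu$ be a known product measure on $\{0,1\}^D$, with $|D|\le K$. Let $\phi:\{0,1\}^D\to\{0,1\}$ equal $1$ on an unknown set $E$ that is decided by a tree of depth $B$ and has $\nu(E)\ge1/4$. Using $\mathrm{poly}(B,\log(K/\delta'))$ evaluations of $\phi$, one can fix $O(B^3)$ coordinates so that, with probability $1-\delta'$, the new measure $\nu'$ has $\nu'(\phi=1)\ge3/4$.*

*Proof.* Put $\rho=1-1/(16B)$ and $\tau=2^{-19}B^{-3}$. Draw $u\sim\nu$. Form $u'$ by keeping each coordinate independently with probability $\rho$ and redrawing it otherwise. In the orthonormal product basis of $\nu$, define
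$$\Psi(\nu)=\mathbb E[\phi(u)\phi(u')]=\sum_S\rho^{|S|}\hat\phi(S)^2\in[0,1].$$
Fixing coordinate $i$ to a draw from its marginal increases $\Psi$ in expectation by
$$s_i=(1-\rho)\sum_{S\ni i}\rho^{|S|-1}\hat\phi(S)^2
=\mathbb E\Big[\phi(u)\phi(u')\Big(\frac{1[i\text{ kept}]}{\rho}-1\Big)\Big].$$
This is, up to scaling, the score of Blanc et al. [2022a]. By the last expression and Hoeffding's inequality, $O(\tau^{-2}\log(K/\tau))$ pairs estimate all the $s_i$ to within $\tau/4$, except with probability $\tau/2^{12}$.

*One trial.* While some estimate is at least $3\tau/4$, fix that coordinate to a draw from its marginal and estimate again under the new measure. Abort after $64/\tau$ steps.

For the analysis, replace inaccurate estimates by the true values. This changes the trial with probability at most $1/32$. Each step now raises $\Psi$ by at least $\tau/2$ in expectation. The expected number of steps is thus at most $2/\tau$, and the trial aborts with probability at most $1/32$.

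The measure of $E$ is a martingale in $[0,1]$ that starts at or above $1/4$. It ends at or above $1/8$ with probability at least $1/7$. Hence, with probability at least $1/7-1/16$, the trial ends at a measure $\nu'$ with $\nu'(E)\ge1/8$ and all $s_i\le\tau$.

*Such a trial succeeds.* Work under $\nu'$ and set $\tilde\phi(u)=\mathbb E[\phi(u')\mid u]$. If $u\in E$ and the coordinates read by the tree are kept, then $u'\in E$. So $\tilde\phi\ge\rho^B\ge15/16$ on $E$. Also,
$$\mathbb E|\tilde\phi(u)-\tilde\phi(u^{(i)})|^2=2\sum_{S\ni i}\rho^{2|S|}\hat\phi(S)^2\le\frac{2s_i}{1-\rho}\le32B\tau .$$
Since $\sum_iw_i\le B$, inequality (2) gives
$$\nu'(E)\left(\tfrac{15}{16}-\mathbb E\phi\right)\le\operatorname{Cov}(1_E,\tilde\phi)\le B\sqrt{32B\tau}=\tfrac1{128}.$$
Thus $\mathbb E\phi\ge7/8$.

Run $O(\log(2/\delta'))$ independent trials from $\nu$. After each, estimate $\mathbb E\phi$ to within $1/16$, with total failure probability at most $\delta'/2$. Return a trial whose estimate is at least $13/16$, or $\nu$ itself if there is none. □

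**Lemma 6.3 (Square-Root Shrinking).** *Let the model be $(B,\eta)$-resolvable, and put $L=\lceil\pi\sqrt B\rceil$ and $\Delta=(L+1)\eta$. Suppose $\|F_\theta(z)-F_\theta(x)\|>\Delta$. With $\mathrm{poly}(B,\log(K/\delta'))$ calls one can find $P\subseteq D(x,z)$ of size $O(B^{7/2})$ that is $\eta$-pivotal at $x$ with probability $1-\delta'$.*

*Proof.* Write $D=D(x,z)$ and identify its subsets with points of $\{0,1\}^D$. Choose an action $a$ and a sign so that
$$g(U)=\pm\big(F_\theta(x[U\leftarrow z])_a-F_\theta(x)_a\big)$$
has $g(D)>\Delta$. The resolving tree induces a tree of depth at most $B$ on $\{0,1\}^D$, which we may assume reads no coordinate twice. On each of its leaves, $g$ varies by at most $\eta$.

Let $p_j=\cos^2(j\pi/(2L))$ for $0\le j\le L$. We construct product measures $\nu_j$ with $O(jB^3)$ fixed coordinates, all other coordinates being Bernoulli$(p_j)$, such that
$$\nu_j(g>\Delta-j\eta)\ge3/4.\tag{3}$$
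For $j=0$ this holds with nothing fixed, since $p_0=1$.

Given $\nu_j$, form $\nu$ by changing $p_j$ to $p_{j+1}$ on the unfixed coordinates. The Hellinger affinity between the two Bernoulli laws is
$$\sqrt{p_jp_{j+1}}+\sqrt{(1-p_j)(1-p_{j+1})}=\cos\frac{\pi}{2L}.$$
On fixed coordinates the affinity is $1$. By induction on depth, the laws of the leaf under $\nu_j$ and $\nu$ have affinity at least $\cos^B(\pi/(2L))$. Their total variation distance is therefore at most
$$\sqrt{1-\cos^{2B}\frac{\pi}{2L}}\le\frac{\pi\sqrt B}{2L}\le\frac12 .$$

Let $E$ be the union of the leaves that contain a point with $g>\Delta-j\eta$. By (3), $\nu_j(E)\ge3/4$, so $\nu(E)\ge1/4$. Throughout $E$ we have $g>\Delta-(j+1)\eta$. Apply Lemma 6.2 to the indicator of this last inequality, with failure probability $\delta'/L$. The result is $\nu_{j+1}$.

Finally $p_L=0$, so $\nu_L$ is a point mass at the set $P$ of coordinates fixed to $1$. It has $|P|=O(LB^3)$, and (3) gives $g(P)>\eta$. □

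**Proof of Theorem 3.6.** The features on a context's path through the tree are $\eta$-sufficient, so $(\star)$ holds with $R=B$. Combine Lemmas 6.1 and 6.3, with $\delta'=\delta/(2B(2B+1))$. The error is at most $(L+2)\eta\le(\pi\sqrt B+3)\eta$, and the number of questions is $O(B^2\cdot B^{7/2})$. □

### 6.3 The matching lower bound

**Proof of Theorem 3.7.** We hide a questionnaire of $B$ features and use the tolerance $\eta$ to remove its traces from the model's outputs. Throughout, $d$ is sufficiently large.

*Users.* Choose a prime $q\in(2d,4d]$. Features are the points of $\mathbb F_q^d$, and a context is a function $x:\mathbb F_q^d\to\mathbb F_q$. Let $\mu$ be uniform on the space $\mathcal P$ of polynomials of total degree at most $d$. Its dimension is $\binom{2d}{d}\ge2^d$. Distinct members agree on at most a fraction $d/q<1/2$ of the points.

For uniform $u,v\in\mathbb F_q^d$, define
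$$\Gamma x(u,v)=\sum_{j=1}^{d+1}(-1)^{j+1}\binom{d+1}{j}x(u+jv),\qquad r(x)=\Pr_{u,v}[\Gamma x(u,v)\ne x(u)].$$
We use the low-degree test of Rubinfeld and Sudan [1996]. It states that $r=0$ on $\mathcal P$, and that if $r(x)<1/(2(d+2)^2)$, then $x$ differs from some $\bar x\in\mathcal P$ on at most a fraction $2r(x)$ of the points.

Put $r_0=1/(8(d+2)^2)$. When $r(x)\le r_0$, the polynomial $\bar x$ is unique, and we call it the *decoding* of $x$. Each $u+jv$ is uniform when $v$ is, so for every $u$,
$$\Pr_v[\Gamma x(u,v)=\bar x(u)]\ge1-2(d+1)r_0\ge3/4.\tag{4}$$

*The hidden questionnaire.* Let $\lambda=32d^2$ and $n=\lfloor B/(2d+4)\rfloor$. Draw, uniformly and independently:

- $n$ test pairs $(u,v)$;
- points $u_1,\dots,u_\lambda$;
- $\lambda$ directions $v$ for each $u_k$.

Let $\hat r(x)$ be the fraction of test pairs with $\Gamma x(u,v)\ne x(u)$. Let $\hat c_k(x)$ be the most frequent value of $\Gamma x(u_k,v)$ over the directions for $u_k$, with ties broken in a fixed way. These quantities depend only on a set $J$ of at most $n(d+2)+\lambda^2(d+1)\le B$ features.

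*The model.* Let $\psi$ equal $1$ on $[0,r_0/4]$, equal $0$ on $[r_0/2,1]$, and be linear in between. Set
$$\xi=\sqrt{\lambda/n}=O(d^{3/2}/\sqrt B),\qquad\gamma=\min\{1,\eta r_0/(4\xi)\}.$$
Since $B\ge d^8$, we have $\xi\le r_0/4$. Also $\gamma=\Omega(\min\{1,\eta\sqrt B/d^4\})$.

Draw a uniformly random function $\chi:\mathbb F_q^\lambda\to\{\pm1\}$. For $y\in\mathcal P$, put $\sigma(y)=\chi(y(u_1),\dots,y(u_\lambda))$. Define
$$G_0(x)=\gamma\,\psi(r(x))\,\sigma(\bar x),\qquad G_1(x)=\gamma\,\psi(\hat r(x))\,\chi(\hat c(x)),$$
where $G_0(x)=0$ if $r(x)>r_0$. Let $G(x)=G_0(x)$ when $\hat r(x)>0$ and $|G_0(x)-G_1(x)|\le\eta$. Let $G(x)=G_1(x)$ otherwise. The model is
$$F(x)=\big(\tfrac12(1+G(x)),\ \tfrac12(1-G(x))\big).$$

Everywhere $|G-G_1|\le\eta$, and $G_1$ depends only on $J$. This proves claim 1. If $z$ agrees on $J$ with some $y\in\mathcal P$, then $\hat r(z)=0$, so $G(z)=G_1(y)=\gamma\sigma(y)$. This proves claim 2, and shows that the wrong action costs $\gamma$ for every real user.

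*A fixed evaluation almost always returns $G_0$.* Call $x$ *typical* if $|\hat r(x)-r(x)|\le\xi$ and, in the case $r(x)\le r_0$, also $\hat c_k(x)=\bar x(u_k)$ for all $k$. This property does not involve $\chi$. By Hoeffding's inequality and (4), a fixed $x$ is atypical with probability at most
$$2e^{-2\lambda}+\lambda e^{-\lambda/8}\le(\lambda+2)e^{-4d^2}.$$

For typical $x$ we have $G(x)=G_0(x)$, by three cases:

- If $r(x)>r_0$, then $\hat r(x)>r_0/2$, so $G_0(x)=G_1(x)=0$.
- If $r(x)\le r_0$ and $\hat r(x)>0$, then $\chi(\hat c(x))=\sigma(\bar x)$, so $|G_0(x)-G_1(x)|\le4\gamma\xi/r_0\le\eta$.
- If $\hat r(x)=0$, then $r(x)\le r_0/4$, so $G_0(x)=G_1(x)$.

*An ideal experiment.* The agent can simulate Sample from its knowledge of $\mu$, so only its $M\le2^{d^2}$ evaluations matter. After it acts, append one more evaluation, at $X$.

In the ideal experiment, evaluations use $G_0$ with $\sigma$ replaced by an independent, uniformly random function $\tilde\sigma:\mathcal P\to\{\pm1\}$. Draw the values of $\chi$ and $\tilde\sigma$ on first use. The real and ideal experiments can then be coupled to agree until an evaluated context is atypical, or two distinct decodings agree at all of $u_1,\dots,u_\lambda$.

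The ideal run is independent of the hidden points and directions. So the coupling fails with probability at most
$$(M+1)(\lambda+2)e^{-4d^2}+(M+1)^22^{-\lambda}=o(1).$$

In the ideal experiment, fix $\tilde\sigma$ and the agent's coins. With $N\le2^{d-1}$ questions there are at most $q^N$ answer sequences, and each leads to at most $M$ decodings before the agent acts. The probability that $X$ is among them is at most $Mq^{N-2^d}=o(1)$.

On the remaining runs, flipping $\tilde\sigma(X)$ leaves the agent's behavior unchanged and reverses the best action. The agent therefore errs with probability at least $1/2-o(1)$ in both experiments. Its expected regret is at least $\gamma/3$. □

### 6.4 Entropy gap and regret

**Proof of Theorem 3.8.** Theorem 3.2 applies to each posterior and gives the question and call counts. Let $\mathcal G_t$ be everything the agent has seen at the end of dialogue $t$, before it draws $\theta_t$. Let $Z_t$ indicate the event $\hat F_{\theta^*}\ne F_{\theta^*}(X_t)$. Given the earlier users, $\Pr(Z_t=1)\le\delta_t\le1/2$.

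*Entropy gap.* Given the dialogue, the agent's own samples are independent of $(\theta^*,X_t,Y_t)$. So $\epsilon_t=\mathbb I_t(Y_t;X_t\mid\mathcal G_t,\theta^*)$.

When $Z_t=0$, the law of $Y_t$ given $(X_t,\mathcal G_t,\theta^*)$ is $\hat F_{\theta^*}$, which is determined by $(\mathcal G_t,\theta^*)$. Conditioning on $Z_t$ therefore gives
$$\epsilon_t\le\mathbb H_t(Z_t)+\delta_t\ln|\mathcal A|\le\delta_t\ln(e|\mathcal A|/\delta_t).$$

*Regret.* We use the information-ratio argument of Russo and Van Roy [2016], measuring information about $\theta^*$ as in Neu et al. [2022]. Let $\tilde A_t$ maximize $\hat F_{\theta^*}$, with the same tie-breaking as $A_t$. It is optimal for $X_t$ unless $Z_t=1$.

Condition on $\mathcal G_t$. Then $A_t$ has the same law as $\tilde A_t$ and is independent of $(\theta^*,Y_t)$. Put
$$p_a=\Pr(\tilde A_t=a),\qquad g_a=\mathbb E[Y_{t,a}\mid\tilde A_t=a]-\mathbb E[Y_{t,a}].$$
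Data processing and Pinsker's inequality give
$$I_t:=\mathbb I(\theta^*;Y_{t,A_t}\mid A_t)\ge\sum_ap_a\,\mathbb I(\tilde A_t;Y_{t,a})\ge2\sum_ap_a^2g_a^2 .$$
By Cauchy–Schwarz,
$$\mathbb E[Y_{t,\tilde A_t}-Y_{t,A_t}]=\sum_ap_ag_a\le\sqrt{|\mathcal A|I_t/2}.$$

Now remove the conditioning. The chain rule gives $\sum_t\mathbb EI_t\le\mathbb H(\theta^*)$. Applying Cauchy–Schwarz over $t$ and adding $\sum_t\delta_t<1$ completes the proof. □

## 7 Baseline Methods

Sparsity does not rescue Entropy Search, even with exact entropies and every candidate question available. Say that it has *lookahead $k$* if it selects the $k$ unasked features that jointly minimize the expected outcome entropy, and asks one or all of them.

**Lemma 7.1 (Lookahead Does Not Suffice).** *Let $R\ge2$ and $K\ge4R$. There is an $(R,0)$-sparse deterministic rule and a user distribution of full support on which Entropy Search, with any lookahead $k<R$ and $K/2$ questions, errs with probability $1/2-O(K^{-1/2})$.*

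*Proof.* The correct action is the parity of $R$ fair bits. Each of the other $K-R$ features is a decoy that equals this parity with probability $1/2+1/K$, independently.

Any $k<R$ of the parity bits are jointly independent of the correct action and the decoys. Each additional decoy strictly lowers the expected entropy. So only decoys are selected while at least $k$ remain, which is the case throughout the budget.

The laws of the decoys under the two actions have KL divergence $O(1/K)$. Pinsker's inequality gives the claim. □

On the same instance, Splice Search is correct with probability $1-\delta$ after $O(R^3)$ questions, for every $K$.

## 8 Other Related Works

### 8.1 Experiment Design

Chen et al. [2015] analyze greedy information gain when the answers are conditionally independent given the target. Golovin et al. [2010] allow correlations over an explicit list of hypotheses, with an approximation factor $O(\log(1/p_{\min}))$, where $p_{\min}$ is the least prior probability. For a full-support distribution on $K$ features, $\log(1/p_{\min})=\Omega(K)$.

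### 8.2 Query Strategies for Black-Box Rules

The closest efficient algorithms assume independent features. Under the uniform distribution, Blanc et al. [2021] compete with the best strategy up to a factor governed by total influence. Blanc et al. [2022a] evaluate a depth-$B$ rule to error $\varepsilon$ with $O(B^3/\varepsilon^3)$ questions. Soltani Moakhar et al. [2026] study greedy tree construction on general product spaces. The first two results tolerate average-case error in the rule. Theorem 3.7 shows that such tolerance cannot extend to arbitrary correlations.

For arbitrary distributions, Kaplan et al. [2005] treat special classes of formulas. Bshouty and Haddad-Zaknoon [2021] evaluate any Boolean depth-$B$ rule with $B^2$ questions, but use $2^{O(B)}$ evaluations. Given a conditional sampler, Theorem 3.2 makes the number of evaluations polynomial, at the cost of a factor $O(B)$ in questions.

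### 8.3 Certificates and Block Sensitivity

Sufficient sets are certificates, and $(\star)$ is a bound on block sensitivity. Building a certificate from disjoint minimal blocks is due to Nisan [1991], and the resulting cubic bound on decision-tree depth is due to Beals et al. [2001]. Those arguments search the whole context space. Finding small certificates is NP-hard in general, and known algorithms use special structure such as monotonicity [Blanc et al., 2022b] or an NP oracle [Blanc et al., 2023].

### 8.4 Combining Ideas

Splice Search follows the outline of the classical cubic argument. Its new ingredient is that no certificate ever has to be found. A set tested only against imagined users serves equally well, because the real user is exchangeable with them.

Growing a feature set from sampled counterexamples also appears, for juntas, in Bshouty and Haddad-Zaknoon [2021]. Algorithm 2 is a form of delta debugging [Zeller and Hildebrandt, 2002]. Hiding a planted solution inside an approximation tolerance is familiar from value-oracle lower bounds [Horel and Singer, 2016]. To our knowledge, the efficient guarantee under arbitrary correlations and the matching $\sqrt B$ bounds are new.
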